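# The Locally Farkas-Minkowski Property Cannot Be Tested in Lower Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear inequality system in $\mathbb R^n$ is locally Farkas-Minkowski (LFM) exactly when its unions with suitable bounded Farkas-Minkowski (FM) test systems are FM. For systems whose solution set has interior points, we determine what remains of this theorem when the test sets have dimension at most $k$. For every $n\ge2$ there is a system that passes all the lower-dimensional tests and fails every full-dimensional test that reaches outside its solution set. For systems made of $r$ analytic one-parameter families, $k=r+1$ suffices and $k=r$ does not. In general, the objectives that have a minimizer but no Karush-Kuhn-Tucker multipliers may fill an open set if $k=1$. They form a null set if $k\ge2$, may still have Hausdorff dimension $n$ if $k\le n-2$, and lie in countably many planes if $k=n-1$. Similar sharp bounds hold for the objectives with a duality gap, when the system is FM on the $k$-dimensional flats that meet the interior.

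**Key Words:** semi-infinite linear inequality systems, locally Farkas-Minkowski systems, non-exposed faces, Hausdorff measure, duality gap.

**AMS subject classification:** 15A39, 52A20, 90C34.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a system in $\mathbb R^n$, $n\ge2$, whose solution set $F$ has interior points. It is *Farkas-Minkowski* (FM) if each of its consequences follows from a finite subsystem. Puente and Vera de Serio (1999), quoted below as PV, called $\sigma$ *locally Farkas-Minkowski* (LFM) if this holds for the consequences that are active at some point of $F$. This is the weakest condition under which the Karush-Kuhn-Tucker (KKT) condition is necessary for all linear objectives. In convex programming it is known as the basic constraint qualification (Li et al. (2000)).

Theorem 4.4 of PV states that $\sigma$ is LFM if, and only if, $\sigma\cup\sigma^1$ is FM for every *test system* $\sigma^1$. By this we mean an FM system with a bounded solution set $F^1$ such that $\operatorname{ri}F^1\cap\operatorname{int}F\ne\emptyset$. The theorem is presented there as the counterpart of the description of locally polyhedral (LOP) systems through intersections with polytopes (Anderson et al. (1998)). Polyhedrality, however, can be recognized on plane sections (Klee (1959)), and we shall see that the same is true of the LOP property. One may therefore hope that test sets of small dimension also suffice for the LFM property.

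We show that they do not, and we measure exactly how much can escape them. Call $\sigma$ $k$-LFM, or $k$-FM, if it is LFM, or FM, on every flat of dimension at most $k$ that meets $\operatorname{int}F$. The $k$-LFM systems are those that pass the tests with $\dim F^1\le k$. We construct a system such that, for test systems with $F^1\not\subset F$, the union $\sigma\cup\sigma^1$ is FM precisely when $\dim F^1<n$. For systems made of $r$ analytic families on compact intervals, the dimension needed is exactly $r+1$ in the worst case.

The main quantitative results are collected in the following table, written for $n\ge4$.

| | Objectives with a minimizer but no multipliers, for $k$-LFM systems | Objectives with a duality gap, for $k$-FM systems |
|---|---|---|
| $k=1$ | may have interior points | may have positive $\mathcal H^{n-1}$ measure |
| $2\le k\le n-2$ | Lebesgue null, may have dimension $n$ | $\mathcal H^{n-1}$-null, may have dimension $n-1$ |
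| $k=n-1$ | lie in countably many two-dimensional cones | lie in countably many rays |

The bounds in the middle row cannot be improved by any finer gauge function. For semialgebraic $F$, in contrast, the largest possible dimension in the first column is $n-k+1$. The examples for the second column are LFM. Thus the solvability hypothesis in the duality theorem of PV (Theorem 5.2) cannot be replaced by the FM property on all proper flats that meet $\operatorname{int}F$.

Our main tool is the number of steps needed to expose a face, studied as the singularity degree of the face by Wang and Wolkowicz (2022). Liu and Pataki (2018) use exposing sequences to certify that a linear image of a cone is not closed. Points exposed by flats appear in the theory of sets with prescribed shadows (Barov et al. (2002), Barov (2023)). The sets of Lemma 2.1 are modelled on an example of Sturm (2000). The two null-set statements rest on a theorem of Larman (1971), which Drusvyatskiy and Lewis (2011) applied to generic nondegeneracy. To our knowledge, the dimensional thresholds for the LFM property and the examples attaining them are new.

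Section 2 fixes the notation. Section 3 characterizes the $k$-LFM systems and proves the lower bounds on the dimension of the tests. Section 4 deals with the size of the exceptional sets, and Section 5 with duality gaps.

## 2 Preliminaries and Notation

We follow Rockafellar (1970) for convex sets. The closed unit ball is $\mathbb B$, and $\mathcal H^s$ and $\mathcal H^h$ are the Hausdorff measures with exponent $s$ and with gauge $h$. Throughout, $\operatorname{int}F\ne\emptyset$ and $x_0$ is a fixed interior point.

We identify an inequality $a'x\ge b$ with the affine function $a'x-b$. The characteristic cone $K$ is then generated by the functions $a_t'x-b_t$ and the constant $1$. Its closure $\bar K$ consists of the affine functions that are non-negative on $F$. Every non-zero element of $\bar K$ is positive at $x_0$, so $\bar K$ has a compact base. For $\bar x\in F$ put
$$\Phi(\bar x)=\{\ell\in\bar K:\ \ell(\bar x)=0\}.$$
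The linear parts of these functions form the cone $N(\bar x)$ of inner normals at $\bar x$.

The system is FM when $K=\bar K$. It is LFM at $\bar x$ when $\Phi(\bar x)\subset K$ (PV, Theorem 3.1). A face of $\bar K$ is *supporting* if it is contained in some $\Phi(\bar x)$.

Two simple facts will be used often. A linear functional $v$ that is non-negative on $\bar K$ and has $v(1)>0$ is a positive multiple of the evaluation at a point of $F$. Also, if $\Gamma$ is a compact set of affine functions that are all positive at one point, then $\operatorname{cone}\Gamma$ is closed, and each of its faces is generated by the members of $\Gamma$ that it contains.

Let $C$ be a closed convex cone containing no line. An *exposing chain* of length $k$ is a sequence
$$C=C_0\supset C_1\supset\dots\supset C_k,\qquad C_i=C_{i-1}\cap\ker v_i,$$
where $v_i$ is a linear functional that is non-negative on $C_{i-1}$. The chain is *strict* if all the inclusions are proper. Every face is the last member of some chain, and its *depth* is the least length of such a chain. An extreme ray has depth at most $\dim C-1$. Depth in a compact convex set is defined in the same way with affine functions, and it agrees with depth in the cone over the set.

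We need the following known results.

* **(Straszewicz)** The exposed rays of $C$ generate a dense subcone (Rockafellar (1970), Section 18).
* **(Klee (1959))** A convex body is a polytope if all its plane sections through some interior point are polygons.
* **(Anderson and Klee (1952))** The set of points of $F$ with $\dim N(\bar x)\ge n-s$ is a countable union of sets of finite $\mathcal H^s$ measure.
* **(Larman (1971))** The union of the relative boundaries of the proper exposed faces of a compact convex subset of $\mathbb R^n$ is $\mathcal H^{n-1}$-null. Consequently $\bigcup_{\bar x\in F}\operatorname{rbd}N(\bar x)$ is Lebesgue null (Drusvyatskiy and Lewis (2011), Lemma 3.1).

All our examples, except the hyperboloid in Section 5, are built from the sets $G_0=\{0\}$ and
$$G_j=\operatorname{conv}\{\tau e_1,\ -\tau e_{i-1}+\tau^2e_i:\ 0\le\tau\le1,\ 2\le i\le j\}\subset\mathbb R^j .$$

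**Lemma 2.1.** *A linear function that is non-negative on $G_j$ is a non-negative multiple of the last coordinate. The faces of $G_j$ containing $0$ are $G_j\supset G_{j-1}\supset\dots\supset G_0$, and $0$ is an extreme point of depth $j$.*

*Proof.* Let $v$ be non-negative on $G_j$. Then $v_1\ge0$. Letting $\tau\to0$ in $-\tau v_{i-1}+\tau^2v_i\ge0$ gives $v_{i-1}\le0$. By induction on $i$ we get $v_{i-1}=0$ and $v_i\ge0$ for $2\le i\le j$. The last coordinate exposes $G_{j-1}$, so there is only one strict chain ending at $0$. □

## 3 Systems that are LFM along Flats

For a flat $L$, let $\sigma|L$ be the system obtained by restricting the inequalities to $L$. Its characteristic cone is $K|L$, the set of restrictions of members of $K$. If $L$ meets $\operatorname{int}F$, every affine function on $L$ that is non-negative on $F\cap L$ extends to a member of $\bar K$, by the separation theorem. Hence the closure of $K|L$ is $\bar K|L$.

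**Definition 3.1.** Let $k\ge1$. The system $\sigma$ is *$k$-LFM* (*$k$-FM*) if $\sigma|L$ is LFM (FM) for every flat $L$ of dimension at most $k$ that meets $\operatorname{int}F$.

**Lemma 3.1.** *$\sigma$ is $k$-LFM if, and only if, $\sigma\cup\sigma^1$ is FM for every test system with $\dim F^1\le k$.*

*Proof.* Suppose that $\sigma^1$ is FM and $F^1\subset L$. Its characteristic cone contains every affine function vanishing on $L$. So $\sigma^1|L$ is FM, and $\sigma\cup\sigma^1$ is FM exactly when its restriction to $L$ is. Conversely, an FM system on $L$ becomes an FM system in $\mathbb R^n$ when its inequalities are extended and the equations of $L$ are added. It remains to apply Theorem 4.4 of PV inside each flat $L$. □

We say that $K$ *meets* a face if it contains a non-zero element of that face.

**Theorem 3.1.** *Let $1\le k\le n$.*

(i) *$\sigma$ is $k$-FM if, and only if, $K$ meets every non-zero face of $\bar K$ of depth at most $k$.*

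(ii) *$\sigma$ is $k$-LFM if, and only if, $K$ meets every non-zero supporting face of $\bar K$ of depth at most $k$.*

*In both cases it is enough to test the $k$-dimensional flats through $x_0$.*

*Proof.* Assume the condition on faces, and let $L$ be a flat of dimension at most $k$ meeting $\operatorname{int}F$. An extreme ray of $\bar K|L$ has depth at most $k$. Its preimage $G$ in $\bar K$ is therefore a non-zero face of depth at most $k$. This face is supporting if the functions of the ray vanish at a point of $F\cap L$. A non-zero element of $G\cap K$ is positive on $\operatorname{int}F$, so its restriction generates the ray. Every member of $\bar K|L$ is a sum of extreme ones, and these vanish wherever it vanishes on $F\cap L$. Hence $\sigma|L$ is FM in case (i) and LFM in case (ii).

Conversely, let $G\neq\{0\}$ be the end of a chain given by $v_1,\dots,v_k$. In case (ii) we have $G\subset\Phi(\bar x)$ for some $\bar x\in F$, and we add the evaluation at $\bar x$ to $v_1$. The new chain still ends at $G$, and $v_1$ is now a positive multiple of the evaluation at a point $x_1\in F$.

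The span of $v_1,\dots,v_k$ and the evaluation at $x_0$ has dimension at most $k+1$. It is therefore contained in the span of the evaluations at the points of some $k$-dimensional flat $L$ through $x_0$. In case (ii), $x_1\in L$.

Take $0\ne\ell\in G$. By the hypothesis on $\sigma|L$, some $\tilde\ell\in K$ agrees with $\ell$ on $L$. Then $v_i(\tilde\ell)=0$ for all $i$, so $\tilde\ell\in G$. Moreover $\tilde\ell(x_0)=\ell(x_0)>0$. □

**Corollary 3.1.** *If $\sigma|L$ is LOP for every plane $L$ through $x_0$, then $\sigma$ is LOP.*

*Proof.* By Theorem 3.3 of PV, a system is LOP exactly when it is LFM and its solution set is quasi-polyhedral. Klee's theorem shows that $F$ meets each cube centered at $x_0$ in a polytope. Thus $F$ is quasi-polyhedral and every $\Phi(\bar x)$ is polyhedral. All the supporting faces then have depth at most $2$, and Theorem 3.1 shows that $\sigma$ is LFM. □

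Tests of bounded dimension also suffice for the analytic systems of Goberna et al. (1999) and for their finite unions.

**Theorem 3.2.** *Let $\sigma$ consist of finitely many inequalities together with $r\ge1$ families $\{\ell_i(\tau)\ge0,\ \tau\in I_i\}$, whose coefficients are real analytic on the compact intervals $I_i$. If $\sigma$ is $(r+1)$-LFM, it is LFM. If it is $(r+1)$-FM, it is FM. In neither statement can $r+1$ be replaced by $r$.*

*Proof.* Discard the families that vanish identically. Dividing $\ell_i$ by a suitable polynomial in $\tau$, we obtain an analytic curve $\tilde\ell_i$ that never vanishes. By continuity it lies in $\bar K\cup-\bar K$, so $\tilde\ell_i(\tau)(x_0)$ has constant sign. We may therefore suppose that it lies in $\bar K$.

Let $\Gamma$ consist of these curves, the remaining non-zero inequalities and $1$. Then $\bar K=\operatorname{cone}\Gamma$. A face is the intersection of $\bar K$ with a subspace, so it contains either the whole of a given curve or only finitely many of its points.

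Consider a shortest chain $\Phi_0\supset\dots\supset\Phi_m$ ending at a given face, and let $1\le i<m$. Suppose that every curve contained in $\Phi_{i-1}$ is also contained in $\Phi_i$. Then only finitely many members of $\Gamma$ lie in $\Phi_{i-1}\setminus\Phi_i$. For large $M$, the functional $v_{i+1}+Mv_i$ then exposes $\Phi_{i+1}$ in $\Phi_{i-1}$, which shortens the chain.

So each of the first $m-1$ steps loses a curve, and $m\le r+1$. All the faces have depth at most $r+1$, and Theorem 3.1 gives both implications. The last assertion follows from the next example, with $n=r+1$. □

**Example 3.1.** Write $x_{n+1}=1$ and consider, in $\mathbb R^n$, the system
$$x_1+x_2\ge0,\qquad \tau\,(x_1-\tau x_{i-1}+\tau^2x_i)\ge0\quad(0\le\tau\le1,\ \ 3\le i\le n+1).$$
It has $n-1$ cubic families, and $(2,0,\dots,0)\in\operatorname{int}F$. The cone $\bar K$ is generated by $1$ and $x_1+G_n$, where $e_i$ is identified with the function $x_{i+1}$.

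By Lemma 2.1, the only proper exposed face containing $x_1$ is $\Phi(0)=\operatorname{cone}(x_1+G_{n-1})$. Hence $x_1$ generates an extreme ray of depth $n$. No constraint is a positive multiple of $x_1$, so $x_1\notin K$, while every other extreme ray lies in $K$. The system is thus $(n-1)$-FM, but it is not LFM at the origin.

For the remaining examples, let $P$ be a convex body with $0\in\operatorname{int}P$, let $Z\subset\operatorname{bd}P$, and put
$$\sigma(P,Z)=\{1-a'x\ge0,\ a\in P\setminus Z\}.$$
Its solution set is the polar body of $P$, and $\bar K=\{\lambda(1-a'x):\ \lambda\ge0,\ a\in P\}$ is a cone over $P$. Theorem 3.1 and the definition of a face give the following.

**Lemma 3.2.** *If every non-empty face of $P$ contained in $Z$ has depth greater than $k$, then $\sigma(P,Z)$ is $k$-FM. If $a$ lies in a face $G$ of $P$ and $a\notin\operatorname{conv}(G\setminus Z)$, then $1-a'x\notin K$.* □

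**Theorem 3.3.** *For every $n\ge2$ there is an $(n-1)$-FM system $\sigma$, with compact $F$, that fails to be LFM on a dense subset of $\operatorname{bd}F$. For every test system with $F^1\not\subset F$, the union $\sigma\cup\sigma^1$ is FM if, and only if, $\dim F^1<n$.*

*Proof.* Let $G=G_{n-1}\times\{0\}$. Almost every unit vector exposes a single point of $G$, because the support function of $G$ is differentiable almost everywhere. We can therefore choose rotations $\rho_1,\rho_2,\dots$ inductively with two properties: the vectors $u_j=\rho_je_n$ are dense in the unit sphere, and $u_j$ exposes a single point of $\rho_iG$ whenever $i\ne j$. Put
$$P=\mathbb B+\sum_{j\ge1}2^{-j}\rho_jG .$$

The face of $P$ with outer normal $u_j$ is the sum of the corresponding faces of the summands. It has the form $z_j+2^{-j}\rho_jG$. Since $P$ has a ball as a summand, it has only one supporting hyperplane at each boundary point. By Lemma 2.1, $z_j$ is an extreme point of depth $n$.

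Let $Z=\{z_1,z_2,\dots\}$ and $\sigma=\sigma(P,Z)$. By Lemma 3.2, $\sigma$ is $(n-1)$-FM and $1-z_j'x\notin K$. This function vanishes at the point $y_j$ of $\operatorname{bd}F$ that lies in the direction $u_j$. So $\sigma$ is not LFM at the points $y_j$, and these are dense in $\operatorname{bd}F$.

If $\dim F^1<n$, the union is FM by Lemma 3.1. If $\dim F^1=n$ and $F^1\not\subset F$, then $\operatorname{int}F^1$ meets both $\operatorname{int}F$ and the complement of $F$. It therefore contains some $y_j$. No non-trivial constraint of $\sigma^1$ is active at $y_j$, so the union is not LFM there, and in particular it is not FM. □

## 4 The Size of the Exceptional Sets

Let $S(\sigma)$ be the set of points of $F$ at which $\sigma$ is not LFM. Let $B(\sigma)$ be the set of vectors $c$ such that $c'x$ has a minimizer $\bar x$ on $F$ at which the KKT condition fails. The failure means that $c'(x-\bar x)\notin K$. The system is LFM exactly when these sets are empty.

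**Lemma 4.1.** *Let $1\le k\le n-1$ and $\ell\in\bar K\setminus K$. Suppose either that $\sigma$ is $k$-FM, or that $\sigma$ is $k$-LFM and $\ell\in\Phi(\bar x)$. Then there is a strict exposing chain $\bar K=\Phi_0\supset\dots\supset\Phi_k$ with $\ell\in\Phi_k$ and $\dim\Phi_k\ge2$. In the second case one may take $\Phi_1=\Phi(\bar x)$.*

*Proof.* Start from $\Phi_0$ in the first case and from $\Phi_1=\Phi(\bar x)$ in the second. Suppose that $\Phi_i\ni\ell$ has been found, with $i<k$. Its exposed rays have depth at most $k$ in $\bar K$, so they lie in $K$ by Theorem 3.1. The convex cone $K\cap\Phi_i$ is then dense in $\Phi_i$ and contains its relative interior. Thus $\ell$ belongs to a proper exposed face $\Phi_{i+1}$ of $\Phi_i$. Finally, if $\Phi_k$ were a ray, it would lie in $K$. □

**Theorem 4.1.** *Let $\sigma$ be $k$-LFM, with $1\le k\le n-1$.*

(i) *$S(\sigma)$ is a countable union of sets of finite $\mathcal H^{n-k-1}$ measure.*

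(ii) *If $k\ge2$, then $B(\sigma)$ is Lebesgue null.*

(iii) *If $k=n-1$, then $B(\sigma)$ lies in countably many two-dimensional cones, and $\sigma$ becomes LFM after adding countably many of its consequences.*

(iv) *If $F$ is semialgebraic, then $B(\sigma)$ lies in a semialgebraic set of dimension at most $n-k+1$.*

*Proof.* Apply Lemma 4.1 to the functions $\ell\in\Phi(\bar x)\setminus K$.

(i) The chain gives $\dim N(\bar x)=\dim\Phi_1\ge k+1$, so the theorem of Anderson and Klee applies.

(ii) Since $\Phi_2$ is a proper face of $\Phi(\bar x)$, the linear part of $\ell$ lies in $\operatorname{rbd}N(\bar x)$. Larman's theorem applies.

(iii) We have $\dim\Phi_0=n+1$ and $\dim\Phi_{n-1}\ge2$, so every step lowers the dimension by exactly one. A convex cone has at most countably many faces of codimension one, because their relative interiors are disjoint open subsets of its relative boundary. Hence there are only countably many possible cones $\Phi_{n-1}$, and each is two-dimensional. Adding their edges to $\sigma$ makes it LFM.

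(iv) For a compact convex semialgebraic set $Q$, let $Q^{(i)}$ be the union of the last members of its strict chains of length $i$. This set is semialgebraic. We claim that $\dim Q^{(i)}\le\dim Q-i$, which is clear for $i=0$.

By definable choice, the proper exposed faces of dimension $p$ can be parametrized injectively by a semialgebraic set $W$. Their relative interiors are disjoint subsets of $\operatorname{rbd}Q$, so $\dim W+p\le\dim Q-1$. We use here the formula for the dimension of a semialgebraic family (van den Dries (1998)). By induction, these faces contribute to $Q^{(i)}$ a set of dimension at most $\dim W+p-(i-1)\le\dim Q-i$.

Now take $Q=\{\ell\in\bar K:\ell(x_0)=1\}$, which has dimension $n$. The set $B(\sigma)$ consists of linear parts of positive multiples of members of $Q^{(k)}$. □

One construction shows that all these bounds are attained. Let $1\le j\le d-1$, let $E$ be a non-empty compact subset of the unit sphere of $\mathbb R^{d-j}$, and let $f:E\to\mathbb R^j$ be continuous. Put
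$$P=\operatorname{conv}\{(\theta,f(\theta)+y):\ \theta\in E,\ y\in G_j\}+R\,\mathbb B\subset\mathbb R^d,\qquad z(\theta)=\big((1+R)\theta,\ f(\theta)\big), \tag{4.1}$$
where $R>0$ is so large that $0\in\operatorname{int}P$. Identify $G_i$ with $\{0\}\times G_i$, and write $e=(0,e_1)$.

The outer normal $(\theta,0)$ exposes the face $z(\theta)+G_j$, and $P$ has only one supporting hyperplane at each boundary point. By Lemma 2.1, the faces containing $z(\theta)$ are $P$ and the sets $z(\theta)+G_i$, $0\le i\le j$. In particular, *$z(\theta)$ is an extreme point of depth $j+1$, and every larger face containing it contains the edge $[z(\theta),z(\theta)+e]$.*

Convexity imposes no condition on $f$ beyond continuity, so its graph may be very large. By a *gauge* we mean an increasing function $h:(0,1]\to(0,\infty)$ that tends to $0$ at $0$.

**Lemma 4.2.** *Let $j\ge1$ and let $h$ be a gauge with $h(r)/r^{j+2}\to\infty$ as $r\to0$. There are a compact set $I\subset[0,1]$ and a continuous map $f:I\to[0,1]^j$ such that every bi-Lipschitz image of $[1,2]\times\operatorname{graph}f$ has positive $\mathcal H^h$ measure.*

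*Proof.* Choose positive integers $n_1<n_2<\dots$ so sparse that $s(m)=\#\{i:n_i\le m\}$ satisfies
$$2^{s(m)}\le C\,h(r)/r^{j+2}\qquad\text{for }2^{-m-1}<r\le2^{-m}.$$
Consider the tuples of binary sequences $(\alpha,y_1,\dots,y_j)$ subject to two rules. The digit of $\alpha$ in position $n_{2i}$ is $0$. Its digit in position $n_{2i-1}$ is the $i$-th term in a fixed enumeration of all the digits of $y_1,\dots,y_j$.

These tuples form a compact space. The sequence $\alpha$ has infinitely many zeros, so the real number it represents determines the whole tuple. Thus these numbers form a compact set $I$, and $f(\alpha)=(y_1,\dots,y_j)$ is continuous on $I$.

Take the unconstrained digits independent and uniform, and take $\lambda$ uniform in $[1,2]$. Let $\mu$ be the law of $(\lambda,\alpha,f(\alpha))$. Any prescribed values of the first $m$ digits of all $j+2$ coordinates have probability at most $2^{-(j+2)m+s(m)}$. Hence $\mu(U)\le C'h(r)$ for every cube $U$ of side $r\le1$.

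Under a fixed bi-Lipschitz map, the preimage of a set of diameter $r$ is covered by a bounded number of such cubes. The mass distribution principle completes the proof. □

**Theorem 4.2.** (i) *For $1\le k\le n-1$ there is a $k$-FM system, with compact semialgebraic $F$, such that $S(\sigma)$ has dimension $n-k-1$ and $B(\sigma)$ has dimension $n-k+1$. For $k=1$, the set $B(\sigma)$ has interior points.*

(ii) *Let $n\ge3$ and let $h$ be a gauge with $h(r)/r^n\to\infty$ as $r\to0$. There is an $(n-2)$-FM system, with compact $F$, compact index set and continuous coefficients, such that $\mathcal H^h(B(\sigma))>0$. In particular, $B(\sigma)$ can have Hausdorff dimension $n$.*

*Proof.* (i) In (4.1) take $d=n$, $j=k$, $f=0$, and let $E$ be the whole sphere of $\mathbb R^{n-k}$. Let
$$Z=\{z(\theta)+se:\ \theta\in E,\ 0\le s<1\}.$$
The only faces contained in $Z$ are the points $z(\theta)$, which have depth $k+1$. By Lemma 3.2, $\sigma(P,Z)$ is $k$-FM, and $1-a'x\notin K$ for every $a\in Z$.

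For $a=z(\theta)+se$, this function vanishes at $(\theta,0)/(1+R)\in F$. These points belong to $S(\sigma)$ and form a sphere of dimension $n-k-1$. The vectors $-\lambda a$, with $\lambda>0$ and $a\in Z$, belong to $B(\sigma)$. They form a set of dimension $n-k+1$, which has interior points when $k=1$. Theorem 4.1 gives the opposite inequalities.

(ii) Take $d=n$ and $j=n-2$. Use the map of Lemma 4.2, identifying $\alpha\in I$ with $\theta=(\cos\alpha,\sin\alpha)$. Let $Z=\{z(\theta):\theta\in E\}$, a compact set of extreme points of depth $n-1$. By Lemma 3.2, $\sigma(P,Z)$ is $(n-2)$-FM and $B(\sigma)$ contains
$$\{-\lambda z(\theta):\ 1\le\lambda\le2,\ \theta\in E\}.$$
This is a bi-Lipschitz image of $[1,2]\times\operatorname{graph}f$, so its $\mathcal H^h$ measure is positive.

The system $\{\operatorname{dist}(a,Z)\,(1-a'x)\ge0,\ a\in P\}$ has the same characteristic cone, a compact index set and continuous coefficients. For the last assertion, take $h(r)=r^n\log(e/r)$. □

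**Note.** With this last gauge, the inequalities missing in (ii) generate extreme rays of $\bar K$. So each of them, up to a positive factor, must be added to obtain an LFM system with the same solution set. Their normals form a subset of the unit sphere of full Hausdorff dimension $n-1$. By Theorem 4.1(iii), countably many additions suffice as soon as hyperplanes are tested as well.

## 5 An Application to Duality Theory

Let $v_P(c)=\inf\{c'x:x\in F\}$. The value of the Haar dual problem is $v_D(c)=\sup\{b:\ c'x-b\in K\}$. Put
$$\Delta(\sigma)=\{c\ne0:\ v_D(c)<v_P(c)\}.$$
This set is empty for FM systems. For LFM systems it contains no objective that attains its infimum (PV, Theorem 5.2). It is classical that it lies in the relative boundary of the cone generated by the vectors $a_t$ (Goberna and López (1998)), so its dimension is at most $n-1$.

**Theorem 5.1.** *Let $\sigma$ be $k$-FM, with $1\le k\le n-1$. If $k\ge2$, then $\mathcal H^{n-1}(\Delta(\sigma))=0$. If $k=n-1$, then $\Delta(\sigma)$ lies in countably many rays.*

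*Proof.* Let $v_D(c)<b<v_P(c)$, and apply Lemma 4.1 to $\ell=c'x-b$. Since $\ell-\varepsilon\in\bar K$ for small $\varepsilon>0$, every face containing $\ell$ contains $1$. Hence $v_i(1)=0$ for all $i$, and the functionals $v_i$ depend only on linear parts.

Suppose $k\ge2$. Let $M_m$ be the compact convex set of linear parts of the members of $\bar K$ of norm at most $m$. For large $m$, the functional $v_1$ exposes a proper face of $M_m$ that contains $c$. On this face $v_2$ is non-negative and not identically zero, and $v_2(c)=0$. So $c$ lies in the relative boundary of the face. Larman's theorem, applied to each $M_m$, gives the first assertion.

Suppose $k=n-1$. As in Theorem 4.1(iii), $\Phi_{n-1}$ is one of countably many two-dimensional cones. It contains $1$, so the linear parts of its members lie on a line through the origin. □

**Theorem 5.2.** *There are LFM systems in $\mathbb R^n$ with the following properties, where all the gaps exhibited are finite.*

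(i) *For $n\ge2$: $\sigma$ is $1$-FM and $\mathcal H^{n-1}(\Delta(\sigma))>0$.*

(ii) *For $n\ge2$: $\sigma$ is $(n-1)$-FM and $\Delta(\sigma)\ne\emptyset$.*

(iii) *For $n\ge4$ and any given gauge with $h(r)/r^{n-1}\to\infty$ as $r\to0$: $\sigma$ is $(n-2)$-FM and $\mathcal H^h(\Delta(\sigma))>0$.*

*Proof.* Write the variable as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$.

(i) Take the inequalities $a'x+y\ge\sqrt{1-|a|^2}$ for $|a|<1$, and $a'x+y\ge-1$ for $|a|=1$. The solution set is $\{y\ge\sqrt{1+|x|^2}\}$. All its supporting half-spaces belong to the system, so the system is LFM.

A non-zero exposed face of $\bar K$ either contains $1$ or is some $\Phi(\bar x)$. In both cases $K$ meets it, so the system is $1$-FM. For $c=(a,1)$ with $|a|=1$, we have $v_P(c)=0$ and $v_D(c)=-1$. The positive multiples of these vectors form a set of positive $\mathcal H^{n-1}$ measure. This also proves (ii) for $n=2$.

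(ii) and (iii) Take $P$ as in (4.1) with $d=n-1$, and let $Z=\{z(\theta):\theta\in E\}$. Put
$$q_{\theta,s}=(z(\theta)+se)'x+y-\sqrt s\qquad(\theta\in E,\ 0\le s\le1).$$
Let $\sigma$ consist of the inequalities
$$a'x+y\ge0\ \ (a\in P\setminus Z),\qquad q_{\theta,s}\ge0\ \ (\theta\in E,\ 0<s\le1),\qquad q_{\theta,0}\ge-1\ \ (\theta\in E).$$
The functions $a'x+y$ with $a\in P$, all the $q_{\theta,s}$, and $1$ form a compact subset $\Gamma$ of $\bar K$. They are positive at $(0,2)$, so $\bar K=\operatorname{cone}\Gamma$.

Since $z(\theta)$ is an extreme point of $P$, a non-negative combination of generators with linear part $(z(\theta),1)$ uses only $1$ and generators with that same linear part. It follows that
$$v_P(z(\theta),1)=0,\qquad v_D(z(\theta),1)=-1 .$$

The only members of $\Gamma$ outside $K$ are the functions $q_{\theta,0}$. The midpoint of two distinct ones is a constraint of $\sigma$. Thus the only non-zero faces that $K$ can fail to meet are the rays generated by the $q_{\theta,0}$. We show that these rays are not supporting and have depth at least $j+2$.

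Suppose that $v(q_{\theta,0})=0$, and that $v$ is non-negative on $1$ and on all the $q_{\theta,s}$. Then
$$s\,v(e'x)\ge\sqrt s\,v(1)\ge0\qquad(0<s\le1),$$
which forces $v(1)=0$. In particular, $q_{\theta,0}$ vanishes at no point of $F$.

Now follow an exposing chain whose members contain $q_{\theta,0}$. Suppose that one member consists of all the elements of $\bar K$ with linear part in $\operatorname{cone}(G\times\{1\})$, where $G$ is a face of $P$ containing the edge $[z(\theta),z(\theta)+e]$. This is true of $\bar K$, with $G=P$. The next functional then vanishes on $1$. So the next member is described in the same way by an exposed face of $G$ that contains $z(\theta)$.

Since $z(\theta)$ has depth $j+1$ in $P$, the edge survives the first $j$ steps. Hence $1$ survives the first $j+1$ steps, and the ray has depth at least $j+2$. By Theorem 3.1, $\sigma$ is LFM and $(j+1)$-FM.

For (ii) with $n\ge3$, take $j=n-2$ and let $E$ be a single point. For (iii), take $j=n-3$ and use Lemma 4.2 as in Theorem 4.2(ii). Then $\Delta(\sigma)$ contains $\{\lambda(z(\theta),1):\ 1\le\lambda\le2,\ \theta\in E\}$, which is a bi-Lipschitz image of $[1,2]\times\operatorname{graph}f$. □
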